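\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\hcD}{\widehat{\mathcal{D}}}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\ldce}{\underline{\mathsf{dCE}}}
\newcommand{\smce}{\mathsf{smCE}}
\newcommand{\atb}{\mathsf{ATB}_1}
\newcommand{\Bern}{\textup{Bern}}

\title{Testing Calibration by Matching Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Jambulapati, Tian and Yang showed that calibration can be tested from $n$ samples, at the optimal accuracy $\Theta(n^{-1/2})$, in time $O(n\log^2 n)$. Hartline, Hu and Wu later obtained linear time using a closed-form ``two-bin'' statistic. Both analyses pass through the smooth calibration error, and import a duality theorem relating it to the lower distance to calibration.

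We give a short proof which imports nothing. Its main step is an explicit construction: match the residuals $y-v$ of the predictor, in sorted order, with those of a calibrated distribution, and take a conditional expectation. This shows that the $\ell_1$ two-bin statistic is an upper bound on the lower distance to calibration. The testing theorem follows, including its tolerant form, with runtime $O(n)$ and with the tolerance ratio improved from $4$ to $3$. Separately, we combine the same construction with a standard first-order method to solve tolerant testing for every ratio above $1$ in time $O(n)$, where the earlier bound was $O(n^2\log n)$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A probability forecast can be taken at face value only if events assigned probability $t$ occur with frequency $t$. Formally, let $\cD$ be the distribution of a prediction $v\in[0,1]$ and an outcome $y\in\{0,1\}$. We call $\cD$, or the pair $(v,y)$, \emph{calibrated} if $\E[y\mid v]=v$ almost surely. Finitely many samples cannot certify this identity, so one asks instead how far the predictions must move for it to hold. The following measure is due to \cite{BGHN23}.

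\begin{definition}[Lower distance to calibration]\label{def:ldtc}
The \emph{lower distance to calibration (LDTC)}, written $\ldce(\cD)$, is the infimum of $\E|u-v|$ over all random triples $(u,v,y)$ such that $(v,y)\sim\cD$ and $(u,y)$ is calibrated.
\end{definition}

\subsection{Our results}

We study the testing problem introduced by \cite{HJTY24}.

\begin{definition}[Calibration testing]
Let $0\le\eps_2<\eps_1$. An \emph{$(\eps_1,\eps_2)$-tolerant calibration tester} receives $n$ i.i.d.\ samples from an unknown $\cD$. With probability at least $\frac23$, it must answer ``yes'' if $\ldce(\cD)\le\eps_2$, and ``no'' if $\ldce(\cD)\ge\eps_1$. An \emph{$\eps$-calibration tester} is the case $(\eps_1,\eps_2)=(\eps,0)$.
\end{definition}

The main theorem of \cite{HJTY24} (their Theorem 1, formalized as Theorem 3 and Corollary 2) gives a tester running in time $O(n\log^2n)$ whenever $\eps_1>4\eps_2$ and $n\ge C(\eps_1-4\eps_2)^{-2}$, for a universal constant $C$. For $\eps_2=0$, this is within a constant factor of the information-theoretic threshold. Our main contribution is a simple, self-contained proof of the following statement, which contains theirs.

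\begin{theorem}[Informal, see Theorem~\ref{thm:main}, Corollary~\ref{cor:main}]\label{thm:intro-main}
If $\eps_1-3\eps_2=\Omega(n^{-1/2})$, there is an $(\eps_1,\eps_2)$-tolerant calibration tester using $n$ samples and $O(n)$ time. The rate $n^{-1/2}$ is optimal for $\eps_2=0$.
\end{theorem}

The tester is a histogram followed by prefix sums. It evaluates a statistic of \cite{HHW25}.

\begin{definition}[$\ell_1$ averaged two-bin error]
For $(v,y)\sim\cD$ and $t\in[0,1]$, let
\[
L_\cD(t):=\E[(y-v)\ind(v\le t)],\qquad R_\cD(t):=\E[(y-v)\ind(v>t)],
\]
and define $\atb(\cD):=\int_0^1\big(|L_\cD(t)|+|R_\cD(t)|\big)\,dt$.
\end{definition}

Our main lemma also speeds up the second algorithm of \cite{HJTY24} (their Theorem 2), which handles all $\eps_1>\eps_2$ in time $O((\eps_1-\eps_2)^{-2}n\log n)=O(n^2\log n)$.

\begin{theorem}[Informal, see Theorem~\ref{thm:full}]\label{thm:intro-full}
If $\eps_1-\eps_2=\Omega(n^{-1/2})$, there is an $(\eps_1,\eps_2)$-tolerant calibration tester using $n$ samples and $O(n)$ time.
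\end{theorem}

Sections~\ref{sec:prelims} and~\ref{sec:twobin} contain the entire proof of Theorem~\ref{thm:intro-main}. Theorem~\ref{thm:intro-full} is an extension, proved in Section~\ref{sec:ldtc}. Neither needs the exact computation of the smooth calibration error, which was the engine of \cite{HJTY24}. For completeness, Appendix~\ref{app:smooth} gives a short proof of that result too.

\subsection{Our techniques}

The difficulty in calibration testing is soundness: when the statistic is small, one must show that a calibrated predictor is nearby. Redrawing each outcome as $z\sim\Bern(v)$ gives a calibrated pair $(v,z)$, but Definition~\ref{def:ldtc} does not allow the outcomes to change.

We observe that $\atb(\cD)$ is exactly the earth mover's distance between the real random variables $y-v$ and $z-v$, so it is the cost of matching these residuals in sorted order. Where matched outcomes disagree, we simply predict the true outcome. Where they agree, we recalibrate the matched prediction by a conditional expectation. Disagreeing outcomes have residuals of opposite signs, so the matching has paid for both absolute values. One of them pays for predicting the true outcome, and the other pays for the recalibration. This gives $\ldce\le\atb$. The rest of the proof is a triangle inequality and a variance bound.

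\subsection{Related work}

The proof in \cite{HJTY24} computes the empirical smooth calibration error $\smce$ through a dual flow problem, a dynamic program and a segment tree. It then invokes two results of \cite{BGHN23}: uniform convergence for $\smce$, and the comparison $\frac12\ldce\le\smce\le2\,\ldce$, whose first inequality comes from linear programming duality.

The closest work is \cite{HHW25}, which gave the first linear-time calibration tester. The statistic $\atb$, its evaluation by discretizing predictions, and the inequality $\atb\le3\,\ldce$ are all theirs. For soundness, they decompose Lipschitz functions into thresholds to prove $\smce\le\frac32\atb$, and apply the comparison above to obtain $\ldce\le3\,\atb$. These bounds give tolerance ratio $9$. Our Lemma~\ref{lem:repair} replaces both soundness steps and gives the sharp constant $1$, which is what recovers the tolerant statement of \cite{HJTY24}. Cumulative residuals were used earlier to assess calibration, e.g.\ in \cite{AGTTX22}.

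The comparison with $\smce$ was reproved more simply in \cite{GSTT26}. They show that $\ldce$ is the earth mover's distance to the calibrated distributions under the cost $|v-u|+|y-z|$, and then apply Kantorovich--Rubinstein duality. They also use the redrawn pair $(v,z)$, as does \cite{GH25}. Lemma~\ref{lem:repair} sharpens their characterization to the smaller cost $|(y-v)-(z-u)|$. This cost is one-dimensional, so the distance has a closed form and no duality is needed. Recalibration by conditional expectation is standard, and sending surplus mass to the predictions $0$ and $1$ appears in the rounding procedure of \cite[Section 4.3]{HJTY24}. To our knowledge, Lemma~\ref{lem:repair} and Theorem~\ref{thm:intro-full} are new.

\section{Preliminaries}\label{sec:prelims}

We write $\hcD_n$ for the empirical distribution of the samples $\{(v_i,y_i)\}_{i=1}^n$. Arithmetic operations, comparisons and rounding have unit cost. If rounding is done by binary search instead, our testers take time $O(n\log n)$. For $(v,y)\sim\cD$, define
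\begin{gather*}
F_\cD(t):=\Pr[y=1,\ v\le t],\qquad G_\cD(t):=\Pr[y=0,\ v>t],\\
\rho(\cD,\cC):=\int_0^1\big(|F_\cD(t)-F_\cC(t)|+|G_\cD(t)-G_\cC(t)|\big)\,dt.
\end{gather*}
The next lemma is the classical formula for transport on a line, applied to residuals.

\begin{lemma}\label{lem:sort}
The minimum of $\E|(y-v)-(z-u)|$ over couplings of $(v,y)\sim\cD$ and $(u,z)\sim\cC$ is attained, and equals $\rho(\cD,\cC)$.
\end{lemma}
\begin{proof}
Let $r=y-v$ and $r'=z-u$. Under any coupling,
\[
\E|r-r'|=\int_{-1}^1\E\big|\ind(r<s)-\ind(r'<s)\big|\,ds\ \ge\ \int_{-1}^1\big|\Pr[r<s]-\Pr[r'<s]\big|\,ds.
\]
The right side is $\rho(\cD,\cC)$, since $\Pr[r<1-t]=1-F_\cD(t)$ and $\Pr[r<-t]=G_\cD(t)$ for $0<t<1$, and likewise for $r'$. For equality, generate $r$ and $r'$ by applying their quantile functions to one uniform variable, so that the events $\{r<s\}$ and $\{r'<s\}$ are nested. Then draw each pair conditionally on its residual.
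\end{proof}

We also record the usual biased-coin lower bound, as in \cite{HJTY24}.

\begin{lemma}\label{lem:coin}
If $0<\eps\le\frac1{4\sqrt n}$, there is no $\eps$-calibration tester using $n$ samples.
\end{lemma}
\begin{proof}
Fix $v=\frac12$. If $y\sim\Bern(\frac12)$, the LDTC is $0$. If $y\sim\Bern(\frac12+\eps)$, it is at least $\eps$, because a calibrated $(u,y)$ has $\E u=\E y$. The $\chi^2$ divergence of the second $n$-sample distribution from the first is $(1+4\eps^2)^n-1\le e^{1/4}-1$. Their total variation distance is thus at most $\frac12\sqrt{e^{1/4}-1}<\frac13$, whereas a tester requires at least $\frac13$.
\end{proof}

\section{Two-bin calibration}\label{sec:twobin}

In this section, we prove Theorem~\ref{thm:intro-main}. Section~\ref{ssec:compare} compares $\atb$ with the LDTC, and Section~\ref{ssec:test} gives the tester.

\subsection{The two-bin error approximates the LDTC}\label{ssec:compare}

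We begin with our main lemma, which turns a matching of residuals into a calibrated predictor.

\begin{lemma}\label{lem:repair}
If $\cC$ is calibrated, then $\ldce(\cD)\le\rho(\cD,\cC)$ for every $\cD$.
\end{lemma}
\begin{proof}
Couple $(v,y)\sim\cD$ and $(u,z)\sim\cC$ optimally as in Lemma~\ref{lem:sort}, and let $\cE$ be the event $y=z$. Let $g(u):=\E[y\mid u,\cE]$, taking $g=0$ if $\Pr[\cE]=0$, and define
\[
w:=\begin{cases}g(u)&\text{on }\cE,\\ y&\text{on }\neg\cE.\end{cases}
\]
The pair $(w,y)$ is calibrated conditionally on $\cE$ by the tower rule, and trivially so on $\neg\cE$. Hence it is calibrated.

Let $\sigma(u)$ be the sign of $g(u)-u$. Calibration of $\cC$ gives $\E[\sigma(u)(z-u)]=0$. Since $y=z$ on $\cE$,
\[
\E\big[|w-u|\ind_\cE\big]=\E\big[\sigma(u)(z-u)\ind_\cE\big]=-\E\big[\sigma(u)(z-u)\ind_{\neg\cE}\big]\le\E\big[|z-u|\ind_{\neg\cE}\big].
\]
Using $|w-v|\le|u-v|+|w-u|$ on $\cE$, we conclude that
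\[
\E|w-v|\le\E\big[|u-v|\ind_\cE\big]+\E\big[(|z-u|+|y-v|)\ind_{\neg\cE}\big]=\E|(y-v)-(z-u)|=\rho(\cD,\cC).
\]
The first equality holds because on $\neg\cE$, one residual is nonnegative and the other is nonpositive.
\end{proof}

The next bound controls both completeness and rounding error (cf.\ \cite{HHW25}).

\begin{lemma}\label{lem:lip}
If a triple $(u,v,y)$ has $(v,y)\sim\cD$ and $(u,y)\sim\cD'$, then
\[|\atb(\cD)-\atb(\cD')|\le3\,\E|u-v|.\]
\end{lemma}
\begin{proof}
By the triangle inequality, the left side is at most the expectation of
\[
\int_0^1\Big(\big|(y-v)\ind(v\le t)-(y-u)\ind(u\le t)\big|+\big|(y-v)\ind(v>t)-(y-u)\ind(u>t)\big|\Big)\,dt.
\]
The integrand is at most $2$ for $t$ between $u$ and $v$, and equals $|u-v|$ elsewhere.
\end{proof}

\begin{proposition}\label{prop:compare}
For every $\cD$, we have $\ldce(\cD)\le\atb(\cD)\le3\,\ldce(\cD)$.
\end{proposition}
\begin{proof}
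Let $\cC$ be the distribution of $(v,z)$, where $z\sim\Bern(v)$ given $v$. It is calibrated, and satisfies $F_\cD-F_\cC=L_\cD$ and $G_\cD-G_\cC=-R_\cD$. So $\rho(\cD,\cC)=\atb(\cD)$, and Lemma~\ref{lem:repair} gives the first inequality. The second follows from Lemma~\ref{lem:lip}, since $L_{\cD'}=R_{\cD'}=0$ for every calibrated $\cD'$.
\end{proof}

\subsection{Testing via two-bin calibration}\label{ssec:test}

\begin{theorem}\label{thm:main}
Let $\eps_1>3\eps_2\ge0$ and $n\ge400(\eps_1-3\eps_2)^{-2}$. There is an $(\eps_1,\eps_2)$-tolerant calibration tester which uses $n$ samples and runs in time $O(n)$.
\end{theorem}
\begin{proof}
The tester has three steps, each taking time $O(n)$.
\begin{enumerate}
\item Round each $v_i$ up to a multiple $v_i'$ of $\frac1n$, and add $\frac1n(y_i-v_i')$ to entry $nv_i'$ of an initially zero array indexed by $0,\dots,n$.
\item Compute the prefix sums $S_0,\dots,S_n$ of the array, and $\beta:=\frac1n\sum_{k=0}^{n-1}\big(|S_k|+|S_n-S_k|\big)$.
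\item Answer ``yes'' if and only if $\beta\le\frac12(\eps_1+3\eps_2)$.
\end{enumerate}
The rounded empirical distribution has $L(t)=S_k$ and $R(t)=S_n-S_k$ for $t\in[\frac kn,\frac{k+1}n)$. So its two-bin error is $\beta$, and $|\beta-\atb(\hcD_n)|\le\frac3n$ by Lemma~\ref{lem:lip}.

For fixed $t$, $L_{\hcD_n}(t)$ is an average of $n$ independent variables in $[-1,1]$ with mean $L_\cD(t)$, so its standard deviation is at most $n^{-1/2}$. The same holds for $R$. Therefore
\[
\E\big|\atb(\hcD_n)-\atb(\cD)\big|\le\int_0^1\Big(\E\big|L_{\hcD_n}(t)-L_\cD(t)\big|+\E\big|R_{\hcD_n}(t)-R_\cD(t)\big|\Big)\,dt\le\frac2{\sqrt n}.
\]
By Markov's inequality, with probability at least $\frac23$,
\[
|\beta-\atb(\cD)|\le\frac6{\sqrt n}+\frac3n\le\frac9{\sqrt n}<\frac{\eps_1-3\eps_2}2.
\]
On this event the answer is correct, since Proposition~\ref{prop:compare} gives $\atb(\cD)\le3\eps_2$ in the ``yes'' case and $\atb(\cD)\ge\eps_1$ in the ``no'' case.
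\end{proof}

\begin{corollary}\label{cor:main}
Let $\eps_n$ be the infimum of all $\eps$ for which an $\eps$-calibration tester using $n$ samples exists. Then $\frac1{4\sqrt n}\le\eps_n\le\frac{20}{\sqrt n}$, and for every $\eps\ge80\eps_n$ there is such a tester running in time $O(n)$.
\end{corollary}
\begin{proof}
Combine Lemma~\ref{lem:coin} with the case $\eps_2=0$ of Theorem~\ref{thm:main}.
\end{proof}

This completes the proof of Theorem~\ref{thm:intro-main}.

\section{Lower distance to calibration}\label{sec:ldtc}

In this section, we prove Theorem~\ref{thm:intro-full}. A different statistic is needed, as both constants in Proposition~\ref{prop:compare} are sharp. A constant prediction $v$ has $\atb=\ldce=|\E y-v|$. On the other hand, $y\sim\Bern(p)$ and $v=p+py$ give $\ldce=p^2$ and $\atb=(3-4p)p^2$ for $0<p\le\frac12$. We therefore optimize over $\cC$ in Lemma~\ref{lem:repair}. Section~\ref{ssec:regression} solves this problem on a grid, and Section~\ref{ssec:full} gives the tester.

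\subsection{The LDTC as a regression problem}\label{ssec:regression}

\begin{corollary}\label{cor:formula}
For every $\cD$, we have $\ldce(\cD)=\inf\{\rho(\cD,\cC):\cC\text{ is calibrated}\}$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:repair} gives ``$\le$.'' For ``$\ge$,'' apply Lemma~\ref{lem:sort} with $z=y$ to the triples in Definition~\ref{def:ldtc}.
\end{proof}

We use two standard algorithms, in this section only.

\begin{proposition}[Euclidean mirror prox, \cite{Nem04}]\label{prop:mp}
Let $\cX,\cY$ be nonempty compact convex subsets of Euclidean spaces, with $\cX\times\cY$ of diameter at most $\Delta$. Let $f(x)=\max_{q\in\cY}q^\top(\ma x-b)$, where $\ma$ has spectral norm at most $\Lambda$. In $N$ iterations one can find $x\in\cX$ with $f(x)\le\min_\cX f+O(\Lambda\Delta^2/N)$. Each iteration uses $O(1)$ vector operations, products with $\ma$ and $\ma^\top$, and Euclidean projections onto $\cX$ and $\cY$.
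\end{proposition}

\begin{proposition}[Pool adjacent violators, see \cite{BC90}]\label{prop:pava}
The Euclidean projection of $a\in\R^m$ onto the cone of nondecreasing vectors can be computed in time $O(m)$.
\end{proposition}

We say that a distribution is \emph{on the $m$-grid} if its predictions lie in $\{0,\frac1m,\dots,1\}$.

\begin{lemma}\label{lem:solve}
Given $\cD'$ on the $m$-grid, the minimum of $\rho(\cD',\cC)$ over calibrated $\cC$ on the $m$-grid can be computed to additive error $\frac1m$ in time $O(m^2)$.
\end{lemma}
\begin{proof}
Let $j,k$ range over $\{0,\dots,m-1\}$. The calibrated distributions $(u,z)\sim\cC$ on the grid correspond, through $x_j=\Pr[u\le\frac jm]$, to the points of $\cX:=\{x:0\le x_0\le\dots\le x_{m-1}\le1\}$. We have $u=\frac1m\sum_k\ind(u>\frac km)$ and $1-u=\frac1m\sum_k\ind(u\le\frac km)$. Hence, for $t\in[\frac jm,\frac{j+1}m)$,
\begin{align*}
F_\cC(t)&=\E[u\,\ind(u\le t)]=\frac1m\sum_{k<j}(x_j-x_k),\\
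G_\cC(t)&=\E[(1-u)\ind(u>t)]=\frac1m\sum_{k>j}(x_k-x_j).
\end{align*}
Let $\ma x\in\R^{2m}$ list these values, and let $b$ list the corresponding values of $F_{\cD'}$ and $G_{\cD'}$. Then $\rho(\cD',\cC)=\frac1m\|\ma x-b\|_1$. Every row and column of $\ma$ has $\ell_1$ norm at most $2$, so its spectral norm is at most $2$. Apply Proposition~\ref{prop:mp} with $\cY=[-1,1]^{2m}$ and $\Delta^2=9m$. After $O(m)$ iterations, it minimizes $\|\ma x-b\|_1$ to additive error $1$.

It remains to implement an iteration in time $O(m)$. Products with $\ma$ and $\ma^\top$ reduce to prefix sums, and projection onto $\cY$ is clipping. To project $a$ onto $\cX$, compute its projection $p$ from Proposition~\ref{prop:pava} and clip the entries to $[0,1]$, obtaining $\bar p$. To verify this, fix $x\in\cX$. Optimality of $p$ implies that $\langle a-p,x\rangle\le0$, and that $a-p$ sums to zero on each level set of $p$, whence $\langle a-p,\bar p\rangle=0$. Clipping gives $\langle p-\bar p,x-\bar p\rangle\le0$. Together these yield $\langle a-\bar p,x-\bar p\rangle\le0$, which characterizes the projection.
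\end{proof}

\subsection{Testing via the LDTC}\label{ssec:full}

\begin{theorem}\label{thm:full}
From $n$ samples, one can compute in time $O(n)$ a number $\beta$ such that $|\beta-\ldce(\cD)|\le7/\sqrt n$ with probability at least $\frac23$. Consequently, if $\eps_1>\eps_2\ge0$ and $n\ge400(\eps_1-\eps_2)^{-2}$, there is an $(\eps_1,\eps_2)$-tolerant calibration tester which uses $n$ samples and runs in time $O(n)$.
\end{theorem}
\begin{proof}
Let $m=\lceil\sqrt n\rceil$, obtain $\cD'$ from $\hcD_n$ by rounding predictions up to the $m$-grid, and let $\beta$ be the output of Lemma~\ref{lem:solve}. This takes time $O(n+m^2)=O(n)$.

An empirical probability has standard deviation at most $\frac1{2\sqrt n}$, so $\E\rho(\cD,\hcD_n)\le n^{-1/2}$. Also $\rho(\hcD_n,\cD')\le\frac1m$ by Lemma~\ref{lem:sort}. Thus $\rho(\cD,\cD')\le4/\sqrt n$ with probability at least $\frac23$. On this event, Corollary~\ref{cor:formula} and the triangle inequality for $\rho$ give $|\ldce(\cD)-\ldce(\cD')|\le4/\sqrt n$.

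Next, any calibrated pair can be realized as $(u,\ind(s\le u))$, with $s$ independent of $u$ and uniform on $[0,1]$. Rounding $u$ up to the grid in both coordinates gives another calibrated pair, and changes the residual by at most $\frac2m$ in expectation. By Lemma~\ref{lem:sort} and Corollary~\ref{cor:formula}, the minimum in Lemma~\ref{lem:solve} is therefore within $\frac2m$ of $\ldce(\cD')$. The total error is at most $\frac4{\sqrt n}+\frac2m+\frac1m\le\frac7{\sqrt n}$. The tester compares $\beta$ with $\frac12(\eps_1+\eps_2)$.
\end{proof}

\appendix

\section{Smooth calibration}\label{app:smooth}

The smooth calibration error $\smce(\cD)$ is the supremum of $|\E[(y-v)w(v)]|$ over $1$-Lipschitz $w:[0,1]\to[-1,1]$. Its empirical value is computed exactly in time $O(n\log^2n)$ in \cite{HJTY24}. This value is the bounded Lipschitz norm of a signed measure on the line, for which \cite{JM13} gave an $O(n\log n)$ dynamic program using balanced search trees. We give a variant of their program, in the style of the folklore ``slope trick.'' On $[0,1]$, one side of the box constraint is redundant, so a single heap suffices.

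\begin{proposition}
The value $\smce(\hcD_n)$ can be computed exactly in time $O(n\log n)$.
\end{proposition}
\begin{proof}
Sort the samples by prediction, and set $b_i=\frac1n(y_i-v_i)$, $B_i=b_1+\dots+b_i$ and $c_i=v_{i+1}-v_i$. By linear interpolation and the symmetry $w\mapsto-w$, we must maximize $\sum_ib_ix_i$ over $x\in[-1,1]^n$ with $|x_{i+1}-x_i|\le c_i$. Negating $b$ if necessary, assume $B_n\ge0$. We may then drop the constraints $x_i\ge-1$. Indeed, shifting $x$ upward until its maximum is $1$ cannot lower the objective, and makes $x$ nonnegative because $\sum_ic_i\le1$.

With $q_i=1-x_i\ge0$, summation by parts turns the objective into $B_n-B_nq_n+\sum_{i<n}B_i(q_{i+1}-q_i)$. The optimum is therefore $B_n+\max_{q\ge0}(H_n(q)-B_nq)$, where for $q\ge0$,
\[
H_1(q)=0,\qquad H_{i+1}(q)=\max\{H_i(q-d)+B_id:\ |d|\le c_i,\ d\le q\}.
\]
We maintain $H_i(q)$ as a constant $h$ plus the largest value of exactly $q$ units drawn from a stock of divisible lots, each with a size and a unit price. Initially $h=0$, and there is one infinite lot of price $0$. To pass to $H_{i+1}$, add a lot of size $2c_i$ and price $B_i$, and view $d+c_i$ as the amount drawn from it. The recurrence says that $H_{i+1}(q)$ is $h-c_iB_i$ plus the largest value of $q+c_i$ units from the enlarged stock. For every $q\ge0$, the greedy optimum begins with the $c_i$ highest-priced units. Removing these, and adding their value minus $c_iB_i$ to $h$, restores the representation.

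Keep the lots in a heap ordered by price. Each step inserts one lot, shrinks at most one, and permanently deletes any others it uses, so the total time is $O(n\log n)$. The optimum is $B_n+h+\sum\text{size}\cdot\max(\text{price}-B_n,0)$, where the sum is over the remaining finite lots.
\end{proof}

\end{document}
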